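# The Exact Signal Threshold for the Oracle Property of the Posterior Median in the Bayesian Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ghosh (2015) proved that the posterior median under a group spike and slab prior has the oracle property when the design is orthogonal and the dimension and coefficients are fixed. We find how strong the signal must be for this property to hold when the number of groups $G$, the number of active groups $s$ and the group size $m$ may all grow. For a spike of weight $\pi_0$, the critical group norm in units of $\sigma/\sqrt n$ is
$$\Big(\max\Big\{2\log G,\ 2\log\frac{\pi_0}{1-\pi_0}+m\log(ms)\Big\}\Big)^{1/2}+(2\log s)^{1/2}.$$
Above this level, the posterior median under the group lasso slab selects the true groups and merges in mean square with the oracle least squares estimator. This holds for correlated designs with more predictors than observations, up to a correlation term that is negligible for large groups or weak correlation. Below this level the property fails for every proper slab, even under an orthogonal design. The lower bound rests on an inequality of Tweedie type for posterior medians.

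## 1 Introduction

In many regression problems the predictors come in groups that are numerous, large, or both:

- An additive model has one group per covariate, and the number of basis functions in each group increases with the sample size.
- A genetic study may involve thousands of genes, each measured through many markers.

We work with the linear model
$$Y=\sum_{g=1}^G X_g\beta_g+\sigma\xi,\qquad \xi\sim N_n(0,I_n),\tag{1}$$
in which $X_g$ has $m_g$ columns, $p=\sum_g m_g$ and $m=\max_g m_g$. At most $s$ groups are active. An estimator has the oracle property (Fan and Li, 2001) if it finds these groups and then behaves like least squares fitted to them alone.

The group lasso of Yuan and Lin (2006) is the posterior mode under a multivariate Laplace prior (Kyung et al., 2010). Xu and Ghosh (2015) mixed this prior with a point mass at zero and called the model BGL-SS. Following Johnstone and Silverman (2004), they estimated $\beta$ by its marginal posterior medians. Their main theorem gives the oracle property when $X^TX=nI_p$ and $p$ and $\beta$ are fixed. It conditions on $\sigma$, on $\pi_0$ and on the slab variances, so it concerns a normal slab.

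Liquet et al. (2017) extended that theorem to multivariate responses, again for orthogonal designs. Paul, Ghosh and Chakrabarti (2023) obtained the oracle property for a thresholded posterior mean with a growing number of groups, assuming a block orthogonal design and bounded group sizes. For correlated designs, Yang and Narisetty (2020) proved group selection consistency, and Ning, Jeong and Ghosal (2020) proved a Bernstein–von Mises theorem for groups, building on Castillo, Schmidt-Hieber and van der Vaart (2015). Li and Lu (2026) proved an oracle Bernstein–von Mises theorem for ungrouped generalized linear models when the squared signals exceed a large multiple of $(\log p)/n$. These results give sufficient conditions for particular classes of priors. They do not locate the signal level at which the oracle property begins, or say whether another slab would do better.

Exact limits are known for selection alone. In the normal means model the threshold is $\sqrt{2\log G}+\sqrt{2\log s}$ (Butucea et al., 2018; Gao and Stoev, 2020). With groups, its square has order $\log G+\sqrt{m\log G}$ (Butucea et al., 2023).

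In this paper we show that the oracle property of the posterior median has a different threshold, and we find it with its constant. To avoid shrinkage the slab must be nearly flat. A nearly flat probability density on $\mathbb R^m$ must be very low, and a low slab favours the spike, as in the paradox of Lindley (1957). We prove that this conflict costs $m\log(ms)$ for every slab and that the group lasso slab costs no more. For example, when $s$ is a power of $G$ and the prior inclusion probability is $s/G$, the oracle property can be had at the selection threshold for groups of size one or two, but not for any larger fixed size.

Section 2 proves the oracle property of BGL-SS for correlated, high-dimensional designs (Theorem 4). Section 3 proves a finite-sample lower bound for arbitrary slabs (Theorem 7). Section 4 combines the two into the exact threshold (Theorem 9) and gives examples. Section 5 discusses the scope of the results. Two calculations are deferred to the appendices.

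## 2 Oracle Property of BGL-SS under Correlated Designs

### 2.1 Model Formulation

All quantities may depend on $n$ unless they are called fixed. As in the theorem of Xu and Ghosh, $\sigma$ and $\pi_0\in(0,1)$ are given. We rescale (1) by setting
$$y=Y/\sigma,\qquad W=X/\sqrt n,\qquad \theta=\sqrt n\,\beta/\sigma,$$
so that $y=W\theta^0+\xi$. We write $\omega=\log\{\pi_0/(1-\pi_0)\}$, and $\|\cdot\|$ is the Euclidean or operator norm.

Under the BGL-SS prior the groups are independent, with
$$\theta_g\mid\tau_g^2\sim\pi_0\delta_0+(1-\pi_0)N(0,\tau_g^2I_{m_g}),\qquad \tau_g^2\sim\text{Gamma}\Big(\frac{m_g+1}2,\frac{\lambda_g^2}2\Big).$$
After $\tau_g^2$ is integrated out, the slab has density
$$\frac{\lambda_g^{m_g}\exp(-\lambda_g\|\theta_g\|)}{2^{m_g}\pi^{(m_g-1)/2}\,\Gamma\{(m_g+1)/2\}}.\tag{2}$$
We condition the prior on having at most $K$ nonzero groups, where $1\le s\le K\le G$. The choice $K=G$ imposes no restriction, and smaller $K$ allows $p>n$. The slab parameters are indexed by a single number $T$:
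$$\lambda_g^2=m_g\exp\{-(T-2\omega)/m_g\},\qquad \eta=\sqrt s\,\max_g\lambda_g.\tag{3}$$
For equal group sizes this only reparametrizes the common $\lambda$. The vector of marginal posterior medians is $\hat\theta^{Med}$. When a median is not unique we take the smallest.

For a set $S$ of groups, let $W_S$ be the corresponding columns, $P_S$ the projection onto their span, and $\Gamma_S=W_S^TW_S$. We assume that, for a fixed $\kappa\in(0,1]$,
$$\|W_g\|\le1\ \text{ for all }g,\qquad \Gamma_S\succeq\kappa I\ \text{ whenever }|S|\le K+s.\tag{D}$$
Let $H_S$ be $\Gamma_S^{-1}W_S^T$ padded with zero rows, so that $\hat\theta^S=H_Sy\in\mathbb R^p$ is the least squares estimator in model $S$. In this section and the appendices, $C$ denotes constants that depend only on $\kappa$.

Let $A$ be the set of nonzero groups of $\theta^0$. For $a>0$, the class $\Theta(s,a)$ consists of all $\theta^0$ with $|A|\le s$ and
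$$\|(I-P_S)W\theta^0\|^2\ge a^2|A\setminus S|\qquad\text{whenever }|S|\le K.\tag{4}$$
This is the usual separation condition of subset selection. It holds if $\kappa\min_{g\in A}\|\theta_g^0\|^2\ge a^2$. Under an orthogonal design it is equivalent to $\min_{g\in A}\|\theta^0_g\|\ge a$. No upper bound is placed on the coefficients.

We say that the posterior median has the *oracle property over* $\Theta(s,a)$ if
$$\sup_{\theta^0\in\Theta(s,a)}P\big(\{g:\hat\theta_g^{Med}\ne0\}\ne A\big)\to0,\tag{O1}$$
$$\sup_{\theta^0\in\Theta(s,a)}E\|\hat\theta^{Med}-\hat\theta^A\|^2\to0.\tag{O2}$$
By (O2), the whole vector $\sqrt n(\hat\beta_A^{Med}-\beta_A^0)/\sigma$ differs from an exact $N(0,\Gamma_A^{-1})$ vector by $o(1)$ in mean square, whatever its dimension. In particular, asymptotic normality follows.

Finally, let $\rho\in[0,1]$ be the smallest number such that
$$\|(I-P_S)v\|^2\ge(1-\rho^2)\|(I-P_{S\cap A'})v\|^2\tag{5}$$
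whenever $|A'|\le s$, $|S|\le K$ and $v$ lies in the span of $W_{A'}$. Block orthogonal designs have $\rho=0$. If the matrices $\Gamma_S$ in (D) have eigenvalues in $[\kappa,\kappa']$, then $\rho^2\le1-\kappa/\kappa'$.

### 2.2 Posterior Odds and Connection with Penalized Regression

Fix $\theta^0\in\Theta(s,a)$. For $|S|\le K$ define
$$k=|S\setminus A|,\quad l=|A\setminus S|,\quad V=\|(P_{S\cup A}-P_A)\xi\|,\quad B=\|(P_{S\cup A}-P_S)y\|,$$
where the dependence on $S$ is suppressed. Since $(P_{S\cup A}-P_A)W\theta^0=0$, we have
$$\|P_Sy\|^2-\|P_Ay\|^2=V^2-B^2,\qquad \|\hat\theta^S-\hat\theta^A\|\le\kappa^{-1/2}(V+B).\tag{6}$$
We shall use the Gaussian concentration inequality: if $\zeta$ is a standard normal vector and $F$ is $\Lambda$-Lipschitz, then
$$e^{-EF(\zeta)}\le Ee^{-F(\zeta)}\le e^{-EF(\zeta)+\Lambda^2/2}.\tag{7}$$

The first lemma compares the posterior odds $R_S=\Pi(S\mid y)/\Pi(A\mid y)$ with least squares penalized by $T$ per group.

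**Lemma 1.** *If $\eta\le1$ and $S\ne A$, then*
$$2\log R_S\le V^2-B^2-T(k-l)+C\{m(k+l)+V+B\}.$$

*Proof.* Put $\Omega(\theta)=\sum_g\lambda_g\|\theta_g\|$, and let $\zeta\sim N_n(0,I)$. Integration over the slab gives
$$\Pi(S\mid y)\propto\Big(\prod_{g\in S}q_g\Big)(\det\Gamma_S)^{-1/2}e^{\|P_Sy\|^2/2}\,E_\zeta e^{-\Omega(\hat\theta^S+H_S\zeta)},$$
where $q_g$ is $e^{-\omega}(2\pi)^{m_g/2}$ times the value of (2) at zero. By Stirling's formula and (3), $|2\log q_g+T|\le Cm$.

Fischer's inequality and $\|W_g\|\le1$ give $\det\Gamma_A\le\det\Gamma_{S\cap A}$. Schur complements in $\Gamma_S$ have eigenvalues at least $\kappa$, so $\det\Gamma_S\ge\kappa^{mk}\det\Gamma_{S\cap A}$.

For the last factor, let $\Omega_A(\theta)=\sum_{g\in A}\lambda_g\|\theta_g\|$. This function is $\eta$-Lipschitz, is at most $\Omega$, and equals $\Omega$ on vectors supported in $A$. Since $\|H_S\|\le\kappa^{-1/2}$, (7) yields
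$$\log\frac{E_\zeta e^{-\Omega(\hat\theta^S+H_S\zeta)}}{E_\zeta e^{-\Omega(\hat\theta^A+H_A\zeta)}}\le\frac{\eta^2}{2\kappa}+\eta\|\hat\theta^S-\hat\theta^A\|+\eta E\|(H_S-H_A)\zeta\|.$$
Moreover, $\kappa E\|(H_S-H_A)\zeta\|^2\le\operatorname{tr}\{(P_S-P_A)^2\}\le m(k+l)$. These bounds and (6) prove the lemma. ∎

Our conditions on the tuning and the signal are as follows. For a fixed $\varepsilon\in(0,1)$,
$$T/m\to\infty,\qquad T\ge(2+\varepsilon)\log G,\qquad\eta\to0,\tag{8}$$
$$a\ge(1+\varepsilon)\big(\sqrt T+\sqrt{2\log s}\big)+C_\varepsilon\,\rho\sqrt{\log G}.\tag{9}$$
The constant $C_\varepsilon$ depends only on $\varepsilon$ and is specified in the next proof.

To obtain (O2) we need more than $\Pi(A\mid y)\to1$. We control the posterior mean of
$$D_S=T(k+l)+V^2+B^2,$$
which vanishes at $S=A$. The proof uses fractional moments of posterior odds, a device also used by Li and Lu (2026). We take different exponents for added and for omitted groups.

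**Lemma 2.** *Under (D), (8) and (9), $E\sum_S\Pi(S\mid y)D_S\to0$ uniformly over $\Theta(s,a)$.*

*Proof.* Choose $\gamma\in(0,1/10)$, depending only on $\varepsilon$, such that
$$(1-9\gamma)(2+\varepsilon)>2,\qquad(1-3\gamma)(1+\varepsilon/2)^2\ge(1+3\gamma)(1+\gamma)^2.\tag{10}$$
Set $C_\varepsilon=\sqrt{8/\gamma}$ and $a_1=(1+\varepsilon/2)(\sqrt T+\sqrt{2\log s})$. By Lemma 1 and $T/m\to\infty$, for large $n$ and all $S$,
$$2\log R_S+\gamma D_S\le(1+2\gamma)(V^2+Tl)-(1-2\gamma)(B^2+Tk).\tag{11}$$

*Step 1: separating added from omitted groups.* Write $J=S\setminus A$ and $L=A\setminus S$. The quantity $V$ depends on $S$ only through $J$. For $l\ge1$, let $u_S$ be the unit vector in the direction of $(I-P_S)W\theta^0$. Then $Z_L=\langle u_{A\setminus L},\xi\rangle$ is standard normal and depends only on $L$. By (5), $\langle u_S,u_{A\setminus L}\rangle\ge\sqrt{1-\rho^2}$, so $\|u_S-u_{A\setminus L}\|^2\le2\rho^2$. Because $u_S$ lies in the range of $P_{S\cup A}-P_S$, (4) gives
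$$B\ge\langle u_S,y\rangle\ge a\sqrt l+Z_L+\langle u_S-u_{A\setminus L},\xi\rangle.\tag{12}$$

Define
$$\Xi=\max_{S:\ l\ge1,\ k\le l/\gamma}\Big(|\langle u_S-u_{A\setminus L},\xi\rangle|-(a-a_1)\sqrt l\Big)_+.$$
If $\rho=0$, then $\Xi=0$. Otherwise, at most $G^{2l/\gamma}$ sets enter the maximum for each $l$. Integrating the normal tail bound and using (9), we get
$$E\Xi^2\le8\sum_{l\ge1}G^{2l/\gamma}\exp\Big\{-\frac{l(a-a_1)^2}{4\rho^2}\Big\}\le8\sum_{l\ge1}e^{-l\varepsilon^2T/16}\to0.$$

For $l\ge1$ and $k\le l/\gamma$, (12) gives $B+\Xi\ge(a_1\sqrt l+Z_L)_+$, and hence
$$B^2\ge(1-\gamma)(a_1\sqrt l+Z_L)_+^2-\Xi^2/\gamma.$$
For $k>l/\gamma$, the right side of (11) is at most $(1+2\gamma)V^2-(1-6\gamma)Tk-2Tl$. For nonempty $J$ and $L$ put
$$F_J=\exp\tfrac12\{(1+2\gamma)V^2-(1-6\gamma)Tk\},$$
$$F'_L=\exp\tfrac12\{(1+2\gamma)Tl-(1-3\gamma)(a_1\sqrt l+Z_L)_+^2\}.$$
The two cases together give
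$$\sum_SR_Se^{\gamma D_S/2}\le e^{\Xi^2/(2\gamma)}(1+e^{-T})^s\Big(1+\sum_JF_J\Big)\Big(1+\sum_LF'_L\Big).$$
Since $\Pi(S\mid y)\le R_S$, Jensen's inequality yields
$$\frac\gamma2\sum_S\Pi(S\mid y)D_S\le\frac{\Xi^2}{2\gamma}+se^{-T}+\log\Big(1+\sum_JF_J\Big)+\log\Big(1+\sum_LF'_L\Big).\tag{13}$$
Here $se^{-T}\le e^{-T/2}\to0$. To the last two terms we apply $\log(1+\sum x_i)\le t^{-1}\sum x_i^t$, which holds for $0<t\le1$.

*Step 2: added groups.* Take $t=1-3\gamma$. The variable $V^2$ is chi-squared with at most $mk$ degrees of freedom, so
$$EF_J^t\le\{\gamma^{-m/2}e^{-(1-9\gamma)T/2}\}^k.$$
By (8) and (10), $G\gamma^{-m/2}e^{-(1-9\gamma)T/2}\to0$. Hence $\sum_JEF_J^t\to0$.

*Step 3: omitted groups.* For $Z$ standard normal and $c,x\ge0$,
$$Ee^{-c(x+Z)_+^2/2}\le\exp\Big\{-\frac{cx^2}{2(1+c)}\Big\}.$$
This follows from $(x+Z)_+^2\ge2h(x+Z)-h^2$ with $h=x/(1+c)$.

Let $t_0=\sqrt{2\log s/T}<1$ and $t=\max(t_0,\gamma)$. Since $1+t\le(1+\gamma)(1+t_0)$, (10) gives $(1-3\gamma)a_1^2\ge(1+3\gamma)(1+t)^2T$. Therefore
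$$\frac2l\log E(F'_L)^t\le t(1+2\gamma)T-\frac{t(1-3\gamma)a_1^2}{1+t}\le-t(\gamma+t)T\le-\gamma^2T-2\log s.$$
There are at most $s^l$ sets $L$ of size $l$, so $t^{-1}\sum_LE(F'_L)^t\le\gamma^{-1}\sum_{l\ge1}e^{-l\gamma^2T/2}\to0$. Taking expectations in (13) completes the proof. ∎

### 2.3 Posterior Median as an Oracle Estimator

Under a correlated design the median has no closed form. A total variation approximation of the posterior controls the medians one at a time, and summing the errors loses a factor $ms$. The next lemma avoids this loss.

**Lemma 3.** *If $2\eta^2\le\kappa$, then for every $y$,*
$$\|\hat\theta^{Med}-\hat\theta^A\|^2\le C\eta^2+C\sum_S\Pi(S\mid y)\{m(k+l)+V^2+B^2\}.$$

*Proof.* Let $x=\theta-\hat\theta^S$, distributed according to the posterior given the model $S$. Appendix A proves the following facts, with constants $c_1\le1/2$ and $C_1$ that depend only on $\kappa$.

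- **(P1)** $E\|x\|^2\le Cm|S|$.
- **(P2)** If $|S|\le2s$, each coordinate $x_j$ belonging to a group in $S$ has a density lying between $c_1\mathbf 1\{|u|\le1\}$ and $C_1e^{-c_1u^2}$. For these coordinates, the numbers $b_j=P(x_j>0)-1/2$ satisfy $\sum_jb_j^2\le C\eta^2$.

Put $c_0=c_1/2$. For $r\ge0$, call a law $Q$ on $\mathbb R$ *$r$-centred at $x_0$* if, for all $t>0$,
$$\max\{Q[x_0+t,\infty),\,Q(-\infty,x_0-t]\}\le\frac12+c_0\frac{r-t^2}{t(1+t)}.\tag{14}$$
Every median of such a law is within $\sqrt r$ of $x_0$. The bound is affine in $r$. Hence a mixture of laws that are $r_S$-centred at $x_0$, with weights $w_S$, is $(\sum_Sw_Sr_S)$-centred at $x_0$. Appendix B verifies two criteria.

- **(C1)** A law with second moment $v$ about $x_0$ is $C(1+v)$-centred at $x_0$. The point mass at $x_0$ is $0$-centred.
- **(C2)** For $x_j$ as in (P2) and any real $h$, the law of $x_0+h+x_j$ is $C(b_j^2+h^2)$-centred at $x_0$.

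We apply these to the law of each coordinate $\theta_j$ given $(S,y)$, with $x_0=\hat\theta_j^A$, and call the resulting constant $r_{S,j}$. Coordinates outside $S\cup A$ have $r_{S,j}=0$. If $|S|\le2s$, we use (C2) for coordinates in $S$ and (C1) for the at most $ml$ coordinates in $A\setminus S$. If $|S|>2s$, then $|S\cup A|\le2k$, and we use (C1) and (P1) for all coordinates in $S\cup A$. In both cases
$$\sum_jr_{S,j}\le C\{\eta^2+m(k+l)+\|\hat\theta^S-\hat\theta^A\|^2\}.$$
Mixing over $S$ gives $(\hat\theta_j^{Med}-\hat\theta_j^A)^2\le\sum_S\Pi(S\mid y)r_{S,j}$. Now sum over $j$ and apply (6). ∎

**Theorem 4.** *Under (D), (8) and (9), the BGL-SS posterior median has the oracle property over $\Theta(s,a)$.*

*Proof.* Lemmas 2 and 3 give (O2), because $m\le T$ for large $n$.

Since $\Pi(S\ne A\mid y)\le T^{-1}\sum_S\Pi(S\mid y)D_S$, we have $\Pi(A\mid y)>1/2$ with probability tending to one. On this event all medians outside $A$ vanish. For $g\in A$, (12) with $S=A\setminus\{g\}$ gives
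$$\|\hat\theta_g^A\|\ge\|(I-P_S)W_g\hat\theta_g^A\|=\|(P_A-P_S)y\|\ge a+Z_{\{g\}}.$$
Thus $\min_{g\in A}\|\hat\theta_g^A\|\ge1$ except with probability at most $se^{-(a-1)^2/2}\to0$. By (O2), $\|\hat\theta^{Med}-\hat\theta^A\|<1$ with probability tending to one, and then every group in $A$ is selected. All bounds are uniform in $\theta^0$, so (O1) holds. ∎

*Remark 1.* The noise entered only through the bound $Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$. The chi-squared bound in Step 2 follows from it by averaging over a Gaussian $v$. So (O1) and (O2) also hold for sub-Gaussian errors with variance proxy at most $\sigma^2$.

## 3 Lower Bounds for Arbitrary Slabs

### 3.1 The Class of Priors

In this section $W^TW=I_p$ and all groups have size $m$. The statistic $Z=W^Ty\sim N(\theta^0,I_p)$ is sufficient, and $\hat\theta^A_g=Z_g$ for $g\in A$. Constants are absolute, and $\phi$ is the standard normal density in the appropriate dimension.

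Write $\theta_{(g)}$ for $\theta$ with group $g$ removed. Let $\mathcal P(\pi_0)$ be the class of all probability measures $\Pi$ on $\mathbb R^p$ such that
$$\Pi(\theta_g=0\mid\theta_{(g)})\ge\pi_0\quad\text{almost surely, for every }g.$$
No smoothness, symmetry, tail condition or independence is required. The class contains the prior of Section 2, every other proper slab with spike weight at least $\pi_0$, and mixtures of these over hyperparameters. Castillo and van der Vaart (2012) showed that light-tailed slabs shrink too much. The obstruction found here applies to all tails.

### 3.2 Posterior Median and the Marginal Density

Tweedie's formula (see Efron, 2011) says that the posterior mean of a normal location is $z+(\log f)'(z)$, where $f$ is the marginal density. Little shrinkage therefore forces $f$ to be flat. We need a counterpart for the median.

Letac, Mattner and Piccioni (2018) and Barnes et al. (2023) characterized exactly linear medians through convolution equations involving the kernel $\operatorname{sgn}(x)\phi(x)$. Barnes and Dytso (2025) studied the stability of this characterization. We use a primitive of the same kernel to obtain a local inequality valid for every prior.

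**Lemma 5.** *Let $\mu$ be a finite nonzero measure on $\mathbb R$ and $f(z)=\int\phi(z-\theta)\mu(d\theta)$. Let $M(z)$ be the median of the law $\phi(z-\theta)\mu(d\theta)/f(z)$, and put $\Delta(z)=M(z)-z$. Then, for $x\le x'$,*
$$|\log f(x')-\log f(x)|\le C\Big\{1+\int_{x-4}^{x'+4}\big(|\Delta|+\Delta^2\big)\Big\}.$$

*Proof.* The posterior family has monotone likelihood ratio, so $M$ is nondecreasing. Thus, for $t\ge0$,
$$\Delta(z+t)\ge\Delta(z)-t,\qquad\Delta(z-t)\le\Delta(z)+t.\tag{15}$$
In particular, $|\Delta(z)|\le\frac12+\int_{z-1}^{z+1}|\Delta|$.

We first bound $D(z)=E(|\theta-z|\mid z)$. Each closed half-line starting at $M(z)$ has posterior mass at least $1/2$, so
$$\frac{f(z+h)}{f(z)}=e^{-h^2/2}E(e^{h(\theta-z)}\mid z)\ge\frac12e^{h\Delta(z)-h^2/2}.$$
Applied at $z\pm1$ with $h=\mp1$, this gives $f(z\pm1)/f(z)\le2e^{1/2+|\Delta(z\pm1)|}$. Jensen's inequality gives $e^{D(z)}\le e^{1/2}\{f(z+1)+f(z-1)\}/f(z)$. Consequently
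$$1+D(z)\le4+\int_{z-2}^{z+2}|\Delta|.\tag{16}$$

Next define
$$u(z)=\int\{1-\Phi(|z-\theta|)\}\,\mu(d\theta).$$
For $t\ge0$, Mills' ratio $\{1-\Phi(t)\}/\phi(t)$ lies between $1/(1+t)$ and $\sqrt{\pi/2}$. With Jensen's inequality this gives
$$\frac{f(z)}{1+D(z)}\le u(z)\le\sqrt{\pi/2}\,f(z).\tag{17}$$
Let $p_z(w)=P(\theta>z\mid w)$. The function $u$ is Lipschitz, and $u'(z)=f(z)\{2p_z(z)-1\}$ unless $z$ is an atom of $\mu$.

Put $\bar\Delta=\min(|\Delta|,1)$. We claim that
$$\big|p_z(z)-\tfrac12\big|\le\int\mathbf 1\{|w-z|\le\bar\Delta(w)\}\{1+D(w)\}\,dw.\tag{18}$$
The derivative $p_z'(w)$ is the posterior covariance of $\mathbf 1\{\theta>z\}$ and $\theta$, so it lies in $[0,D(w)]$. Suppose that $p_z(z)>1/2$, and let $w_0=\inf\{w\ge z-1:p_z(w)>1/2\}$. For $w\in(w_0,z)$ we have $M(w)>z$, so the indicator in (18) equals one. If $w_0=z-1$, the integral is at least one. Otherwise $p_z(w_0)=1/2$, and (18) follows by integrating $p_z'$ over $(w_0,z)$. If $p_z(z)<1/2$, the same argument applies to the right of $z$, where $p_z(w)<1/2$ implies $M(w)\le z$.

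By (16)–(18) and Fubini's theorem,
$$\int_x^{x'}\frac{|u'|}u\le4\int_{x-1}^{x'+1}\bar\Delta(w)\Big(4+\int_{w-3}^{w+3}|\Delta|\Big)^2dw\le4\int_{x-1}^{x'+1}\Big(32|\Delta(w)|+12\int_{w-3}^{w+3}\Delta^2\Big)dw.$$
This gives the required bound for $\log u$. Finally, (16) and (17) give $|\log\{f(z)/u(z)\}|\le C+\int_{z-2}^{z+2}|\Delta|$, which we use at $z=x$ and $z=x'$. ∎

### 3.3 Signal Strength Required by the Oracle Property

Marginal medians give information about $f$ only along lines parallel to the axes. We therefore follow a path made of such lines, visiting the coordinates in random order. The path starts well inside the ball of radius $a$ and ends at a random point of a large cube, where any probability density is likely to be small.

**Lemma 6.** *Let $\mu$ be a possibly random probability measure on $\mathbb R^m$ with $\mu(\{0\})\ge\pi_0$. Let $z+\Delta(z)$ be the vector of marginal posterior medians for the prior $\mu$ and an observation $z$ from $N(\theta,I_m)$. Let $\zeta\sim N(0,I_m)$ be independent of $\mu$. There are absolute constants $\alpha_0\in(0,1)$ and $C_2$ such that, if $0<\alpha\le\alpha_0$ and*
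$$E\|\Delta(\vartheta+\zeta)\|^2\le\alpha^2\quad\text{whenever }a\le\|\vartheta\|\le a+10+m/\alpha,\tag{19}$$
*then*
$$\big(a-\sqrt{2\log\alpha^{-2}}+6\big)_+^2\ge2\omega+m\log(m/\alpha^2)-C_2m.$$

*Proof.* Put $\ell=\sqrt m/\alpha$, $d=\sqrt{2\log\alpha^{-2}}$ and $x_*=(a-d+6)_+$. We take $\alpha_0$ small enough that $d\ge14$. The marginal density has the form $f=\pi_0\phi+(1-\pi_0)f_1$, where $f_1$ is a probability density. On any line parallel to the $j$th axis, Lemma 5 applies to $f$ and $\Delta_j$. The relevant measure is the $j$th marginal of $\prod_{i\ne j}\phi(z_i-\theta_i)\mu(d\theta)$.

*The path.* Let $U$ be uniform on $[0,\ell]^m$, and let $(j_1,\dots,j_m)$ be a uniform permutation. Take them independent of each other and of $(\mu,\zeta)$. With $e_j$ the coordinate vectors, define
$$z^{(0)}=(a+5)e_1+\zeta,\qquad z^{(i)}=z^{(i-1)}+U_{j_i}e_{j_i}\quad(1\le i\le m).$$
Let $z^*$ be $z^{(0)}$ with its first coordinate replaced by $x_*$. With $\psi(t)=|t|+t^2$, set
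$$I_0=\int_{a-d+1}^{a+d-1}\psi\{\Delta_1(t,\zeta_2,\dots,\zeta_m)\}\,dt,\qquad I_i=\int_{-5}^{\ell+5}\psi\{\Delta_{j_i}(z^{(i-1)}+te_{j_i})\}\,dt.$$
If $|\zeta_1|\le3$, these integrals cover the $m+1$ segments of the path $z^*,z^{(0)},\dots,z^{(m)}$ with a margin of 5 at each end. In that case Lemma 5 gives
$$\log f(z^*)-\log f(z^{(m)})\le C\Big(m+1+\sum_{i=0}^mI_i\Big).\tag{20}$$

*The cost of the path.* For $|t-a|\le d-1$ we have $\phi(t-a)\ge\alpha^2e^d/5$. So (19) at $\vartheta=ae_1$ gives
$$E\int_{a-d+1}^{a+d-1}\Delta_1(t,\zeta_2,\dots,\zeta_m)^2\,dt\le5e^{-d}.\tag{21}$$
By Cauchy–Schwarz, $EI_0\le5e^{-d}+(10de^{-d})^{1/2}\le1$.

For $i\ge1$, each point in the integral $I_i$ is $\zeta$ plus an independent vector in the annulus of (19). The two margins therefore contribute at most $10(\alpha+\alpha^2)\le20$ to $EI_i$. The range $0\le t\le\ell$ contributes $\ell E\psi\{\Delta_{j_i}(z^{(i)})\}$. Given $\mu$, $\zeta$, $U$ and the set $\mathcal J_i=\{j_1,\dots,j_i\}$, the point $z^{(i)}$ is determined and $j_i$ is uniform on $\mathcal J_i$. This contribution is thus
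$$\frac\ell i\,E\sum_{j\in\mathcal J_i}\psi\{\Delta_j(z^{(i)})\}\le\frac\ell i(\sqrt i\,\alpha+\alpha^2)\le2\sqrt{m/i}.$$
Summing over $i$, we obtain $E\sum_{i=0}^mI_i\le25m$.

*The endpoints.* The point $z^{(m)}$ is independent of $\mu$ and has a density bounded by $\ell^{-m}$. Hence $Ef_1(z^{(m)})\le\ell^{-m}$. Each of the following five events has probability at least $0.9$:
$$\sum_iI_i\le250m,\quad f_1(z^{(m)})\le10\ell^{-m},\quad\|\zeta\|^2\le10m,\quad\|U\|^2\ge\frac{m\ell^2}{800},\quad|\zeta_1|\le3.$$
The first four bounds follow from Markov's inequality, applied in the fourth case to the number of $j$ with $U_j<\ell/20$. Fix an outcome at which all five hold. By (20), $f(z^*)\le e^{C_3m}f(z^{(m)})$ for an absolute $C_3$. Also $\|z^{(0)}\|\ge\|z^*\|$, so
$$\|z^{(m)}\|^2\ge\|z^*\|^2+\tfrac12\|U\|^2-2\|\zeta\|^2\ge\|z^*\|^2+m(\ell^2/1600-20).$$
Since $\ell\ge1/\alpha_0$, a small enough $\alpha_0$ ensures $e^{C_3m}\phi(z^{(m)})\le\phi(z^*)/2$. It follows that
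$$\pi_0\phi(z^*)\le f(z^*)\le\tfrac12\pi_0\phi(z^*)+10e^{C_3m}(1-\pi_0)\ell^{-m}.$$
Rearrange, take logarithms and use $\|z^*\|^2\le x_*^2+10m$. ∎

**Theorem 7.** *There is an absolute constant $r_0>0$ with the following property. Let $\Pi\in\mathcal P(\pi_0)$, and suppose that $2\omega+m\log(ms)\ge0$.*

*(i) If $\sup_{\theta^0\in\Theta(s,a)}E\|\hat\theta^{Med}-\hat\theta^A\|^2\le r_0$, then*
$$a\ge\sqrt{2\omega+m\log(ms)}+\sqrt{2\log s}-6.\tag{22}$$

*(ii) Suppose that $m$ is bounded and that the groups are independent under $\Pi$. If $\|\hat\theta^{Med}-\hat\theta^A\|\to0$ in probability, uniformly over $\Theta(s,a)$, then (22) holds for all large $n$.*

*Proof.* (i) Let $r_0=\min(\alpha_0^2,e^{-C_2-1})$ and $\alpha^2=r_0/s$. Let $\mathcal K$ be the annulus in (19). Take $A=\{1,\dots,s\}$, and regard $r_g=E\|\hat\theta_g^{Med}-Z_g\|^2$ as a function of $\theta^0_A\in\mathcal K^s$.

These functions are continuous. To see this, choose $R$ with $\Pi(\|\theta\|\le R)\ge1/2$. The posterior probability of $\|\theta-Z\|>\|Z\|+R+2$ is at most $2e^{-2}<1/2$. So the medians grow at most linearly in $\|Z\|$, and dominated convergence applies.

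Glicksberg (1952) proved that a game with finitely many players, compact metric strategy sets and continuous payoffs has a Nash equilibrium in mixed strategies. Apply this with strategy sets $\mathcal K$ and payoffs $r_1,\dots,r_s$. We obtain a product law $\nu=\nu_1\otimes\dots\otimes\nu_s$ such that
$$\sum_{g=1}^s\sup_{\vartheta\in\mathcal K}\int r_g(\vartheta,\theta^0_{(g)})\,d\nu_{(g)}=\sum_{g=1}^s\int r_g\,d\nu\le r_0.$$
Fix a $g$ whose term is at most $\alpha^2$. Draw $\theta^0_{(g)}$ from $\nu_{(g)}$, generate $Z_{(g)}$, and let $\mu$ be the posterior law of $\theta_g$ under $\Pi$ given $Z_{(g)}$ alone.

The likelihood of $Z_{(g)}$ involves only $\theta_{(g)}$, so $\mu(\{0\})\ge\pi_0$. Updating $\mu$ with $Z_g$ gives the full posterior of $\theta_g$. Hence (19) holds. In the conclusion of Lemma 6, the right side exceeds $2\omega+m\log(ms)\ge0$, and $\log\alpha^{-2}\ge\log s$. This gives (22).

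(ii) For $g\le s$, the vectors $\Delta^{g}=\hat\theta_g^{Med}-Z_g$ are now independent, and each depends only on $Z_g$. The hypothesis gives $\prod_{g\le s}Ee^{-\|\Delta^g\|^2}\to1$ uniformly, so
$$\sum_{g\le s}\ \sup_{\|\theta^0_g\|\ge a}E\big(1-e^{-\|\Delta^g\|^2}\big)\to0.$$
The truncations $\bar\Delta_j=\min(|\Delta^g_j|,1)$ satisfy $\|\bar\Delta\|^2\le2m(1-e^{-\|\Delta^g\|^2})$. For some $g$, therefore, $\bar\Delta$ satisfies (19) with a positive $\alpha^2=o(1/s)$.

Repeat the proof of Lemma 6 with $\bar\Delta$ in the integrals $I_i$. Only (20) needs a new justification. By (19) and (21), the expected total integral of the squared terms in $I_0,\dots,I_m$ is at most $5e^{-d}+m(\ell+10)\alpha^2\to0$. So we may also require this total to be less than $1/3$. By (15), a point of a line at which $|\Delta^g_j|\ge1$ forces the integral of $\bar\Delta_j^2$ within distance one of it to be at least $1/3$. Thus $|\Delta^g_j|=\bar\Delta_j$ on each segment extended by 4, and (20) holds. The conclusion of Lemma 6 follows. It implies (22) as soon as $s\alpha^2\le r_0$. ∎

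*Remark 2.* Part (i) uses only signals with $\|\theta_g^0\|\le a+10+m\sqrt{s/r_0}$. When $a^2+m^2s=o(n)$, these correspond to $\|\beta_g^0\|=o(\sigma)$. The lower bound is therefore not caused by very large coefficients.

The remaining obstruction is the known one for selection (Butucea et al., 2018, 2023; Gao and Stoev, 2020). We recall its short proof.

**Lemma 8.** *Let $G\to\infty$, $s\le G/2$ and $a\le(1-\varepsilon)(\sqrt{2\log G}+\sqrt{2\log s})$ for a fixed $\varepsilon>0$. Then no estimator satisfies (O1).*

*Proof.* Put $\theta_g^0=ae_1$ on a uniformly chosen set $A$ of $s$ groups. The rule with the highest probability of recovering $A$ takes the $s$ largest values of $Z_{g1}$. It succeeds only if $\min_{g\in A}Z_{g1}\ge\max_{g\notin A}Z_{g1}$. The minimum is $a-\sqrt{2\log s}+O_P(1)$ and the maximum is $\sqrt{2\log G}+O_P(1)$. So the probability of success tends to zero. ∎

## 4 The Exact Threshold

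Define
$$T^*=\max\{2\log G,\ 2\omega+m\log(ms)\},\qquad a^*=\sqrt{T^*}+\sqrt{2\log s}.$$

**Theorem 9.** *Let all groups have size $m$. Assume that $G\to\infty$, $s\le G/2$ and $T^*/m\to\infty$. The last condition is automatic if $\pi_0$ is bounded away from zero. Fix $\varepsilon\in(0,1)$.*

*(i) Suppose that (D) holds and $\rho^2\log G=o(T^*)$. If $a\ge(1+\varepsilon)a^*$, then the BGL-SS posterior median with $T=(1+\varepsilon/2)T^*$ has the oracle property over $\Theta(s,a)$.*

*(ii) Suppose that the design is orthogonal. If $a\le(1-\varepsilon)a^*$, then no sequence of priors in $\mathcal P(\pi_0)$ has a posterior median with the oracle property over $\Theta(s,a)$. For bounded $m$ and priors with independent groups, this remains true when (O2) is weakened to uniform convergence in probability.*

*Proof.* If $\omega$ is bounded below, then $T^*/m\ge\max\{2(\log G)/m,\ \log m-O(1)\}\to\infty$.

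For (i), we have $T\ge(2+\varepsilon)\log G$, and (3) gives
$$\eta^2=ms\,e^{-(T-2\omega)/m}\le e^{-\varepsilon T^*/(2m)}\to0.$$
Moreover, $(1+\varepsilon/4)\sqrt{1+\varepsilon/2}<1+\varepsilon$ and $\rho\sqrt{\log G}=o(a^*)$. So (8) and (9) hold for large $n$ with $\varepsilon/4$ in place of $\varepsilon$, and Theorem 4 applies.

For (ii), pass to a subsequence on which the same term attains the maximum in $T^*$. If it is $2\log G$, apply Lemma 8. Otherwise apply Theorem 7, noting that $\varepsilon a^*>6$ for large $n$. ∎

The following examples show what the results give in four regimes.

- **Example 1 (fixed dimension).** Let $p$, $\beta^0$, $\sigma$ and $\pi_0$ be fixed, as in Xu and Ghosh (2015). Then $a$ has order $\sqrt n$. Theorem 4 gives the oracle property for every design satisfying (D) and every $T\to\infty$ with $T=o(n)$. A normal slab with given variance cannot satisfy the uniform statement (O2), because its shrinkage is proportional to the signal.

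- **Example 2 (prior weight matched to the sparsity).** Let $m$ be fixed, $s\asymp G^b$ with $0<b<1$, and $1-\pi_0=s/G$. Then
$$a^*\sim\Big\{\sqrt{2+(m-2)_+\,b}+\sqrt{2b}\Big\}\sqrt{\log G}.$$
For $m\le2$ this is the selection threshold of Lemma 8. For $m\ge3$ it is strictly larger, and no choice of slab closes the gap.

- **Example 3 (large groups).** Let $\pi_0$ be fixed and $m\ge\log G$. Then $a^{*2}\sim m\log(ms)$, and Theorem 9(i) applies to every design satisfying (D), since $\rho\le1$. Under an orthogonal design, selection alone is possible when $a^2$ has the much smaller order $\sqrt{m\log G}$.

- **Example 4 (removing the cost).** Let $m=o(\log G)$ and $\pi_0/(1-\pi_0)\le G(ms)^{-m/2}$. Then $T^*=2\log G$. The posterior median has the oracle property at the selection threshold, which no estimator can improve. When $(ms)^{m/2}$ is much larger than $G$, this requires $\pi_0\to0$ even though the true model is sparse.

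## 5 Discussion

For a given spike weight, the group lasso slab is optimal to first order among all proper slabs for the oracle property of the posterior median. The threshold also shows how the two hyperparameters interact. The condition $s\lambda^2\to0$ removes the shrinkage, and selection is then governed by $2\omega+m\log(m/\lambda^2)$. Letting $\pi_0\to1$ in sparse problems is natural for single predictors. For groups it can raise the signal level that is needed.

The results have limits. The upper bound takes $\sigma$ and $\pi_0$ as given and tunes $\lambda$ with an upper bound $s$ on the sparsity. A beta hyperprior on $\pi_0$ and an empirical Bayes choice of $\lambda$ are not covered. The lower bound is proved for orthogonal designs, so a particular correlated design might have a smaller threshold. When $\rho^2\log G$ is comparable to $T^*$, Theorem 4 gives a sufficient signal of order $a^*$, and we make no claim about the constant. Finally, for unbounded group sizes or dependent priors, the lower bound uses the mean square form (O2). We do not know whether convergence in probability alone forces the same threshold in those cases.

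## Appendix A: The Posterior within a Model

We work on the coordinates of $S$, of which there are $p_S\le m|S|$. The density of $x=\theta-\hat\theta^S$ is proportional to $\exp\{-x^T\Gamma_Sx/2-\Omega(\hat\theta^S+x)\}$.

*Proof of (P1).* Integration by parts gives $E\{x^T\Gamma_Sx+x^T\nabla\Omega\}=p_S$. Every $\lambda_g$ is at most one, so $\|\nabla\Omega\|\le\sqrt{|S|}$ almost everywhere. Thus $\kappa E\|x\|^2\le m|S|+(|S|\,E\|x\|^2)^{1/2}$, which gives (P1).

*Proof of (P2).* Let $\zeta\sim N_n(0,I)$, and let $F(\zeta)$ be $\Omega(\hat\theta^S+H_S\zeta)$ minus its mean. For $|S|\le2s$, the function $F$ is $\Lambda$-Lipschitz with $\Lambda^2=2\eta^2/\kappa\le1$. The law of $x$ is that of $H_S\zeta$ after reweighting by $\mathcal L=e^{-F}/Ee^{-F}$. By (7),
$$1\le Ee^{-F}\le e^{1/2},\qquad\operatorname{Var}\mathcal L\le e^{2\Lambda^2}-1\le C\eta^2.$$

Write $(H_S\zeta)_j=\sigma_j\zeta'_j$, where $\zeta_j'$ is standard normal and $\sigma_j^2=(\Gamma_S^{-1})_{jj}\in[1,1/\kappa]$. The function $t\mapsto E(F\mid\zeta'_j=t)$ is 1-Lipschitz with mean zero, so its absolute value is at most $|t|+1$. Applying (7) conditionally, we find
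$$e^{-|t|-3/2}\le E(\mathcal L\mid\zeta_j'=t)\le e^{|t|+3/2}.$$
Multiplying by $\phi(t)$ and rescaling by $\sigma_j$ gives the density bounds.

Let $\chi_j=\mathbf 1\{\zeta'_j>0\}-1/2$, so that $b_j=E\{(\mathcal L-1)\chi_j\}$. Let $\Sigma$ be the correlation matrix of $\zeta'$. Since $\sigma_j\ge1$, we have $\|\Sigma\|\le1/\kappa$. Sheppard's formula gives $E\chi_i\chi_j=(2\pi)^{-1}\arcsin\Sigma_{ij}$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. By Schur's product inequality, every positive Hadamard power of $\Sigma$ has norm at most $\|\Sigma\|$. Therefore $\|\operatorname{Cov}\chi\|\le1/(4\kappa)$, and
$$\|b\|^2=E\{(\mathcal L-1)\langle b,\chi\rangle\}\le\Big(\frac{\operatorname{Var}\mathcal L}{4\kappa}\Big)^{1/2}\|b\|.$$
Hence $\|b\|^2\le C\eta^2$. ∎

## Appendix B: Verification of (14)

*Proof of (C1).* Since $c_0\le1/4$, the right side of (14) is always at least $1/4$. This settles the point mass. By Chebyshev's inequality it also settles all $t$ with $t^2\ge4v$. For $t^2<4v$, the right side is at least one as soon as $r\ge t^2+t(1+t)/(2c_0)$, and this holds for $r=C(1+v)$.

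*Proof of (C2).* Put $w=|b_j|+C_1|h|$. If $w\ge c_0$, the second moment $v$ about $x_0$ satisfies $1+v\le C+2h^2\le Cw^2$, and (C1) applies.

Suppose that $w<c_0$. By the density bounds, both tails in (14) are at most $\frac12+w-c_1\min(t,1)$. For $t\ge1$ this is at most $\frac12-c_0$, so (14) holds. For $t<1$,
$$w-c_1t\le\frac{w^2}{2c_1t}-c_0t\le c_0\frac{r-t^2}{t(1+t)},\qquad r=\frac{w^2}{c_0c_1}.$$
In both cases the law is $Cw^2$-centred, and $w^2\le C(b_j^2+h^2)$. ∎
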